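# Nonlinear Independent Component Analysis with Non-negative Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear non-negative ICA, whitening and a sign test identify the sources. We extend this principle to nonlinear mixtures observed in pairs, where $n$ continuously distributed sources are independent at the first observation and can only increase before the second. The increments may be dependent. If they are well-grounded, any $n$ continuous, non-constant, uncorrelated outputs with non-negative increments are monotone functions of distinct sources.

If a fraction $\kappa$ of the pairs follows a reference law in which one source moves at a time, the principle is stable, with constants that do not depend on $n$, on the mixing, or on the other pairs. Stability persists, up to a vanishing term, for a reference law in which $o(\sqrt n)$ sources move together. This range is optimal up to a logarithmic factor.

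Under the one-source condition, two convex programs recover the sources to average error $O(\eta^{1/24})$ in polynomial time, given a bounded feature dictionary that resolves the source thresholds to accuracy $\eta$. For bounded source densities and polynomial demixing maps of bounded degree and polynomial size, this gives polynomial time at each fixed accuracy.

## 1 The Nonlinear Non-negative ICA Problem

Plumbley [15] proved that a rotation of independent, unit-variance, non-negative, well-grounded sources is non-negative only if it is a permutation. Separation then needs only covariances and signs. Oja and Plumbley [13] built a gradient flow on this fact, and Yuan and Oja [21] proposed an algorithm that ends after a bounded number of steps. We ask how much of this depends on linearity.

For single observations, all of it does [7]. Let $\mathbf s$ be uniform on the unit cube and put

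$$\mathbf T(\mathbf s)=(s_1,\ s_2+s_1,\ \dots,\ s_n+s_1)\bmod 1. \tag{1}$$

The components of $\mathbf T(\mathbf s)$ are again independent, non-negative and well-grounded. We therefore impose non-negativity on the *changes* of the sources. This suits quantities that accumulate, such as wear, dose or biological ageing.

**The model.** We observe independent copies of a pair

$$\mathbf x=\mathbf A(\mathbf s),\qquad \mathbf x'=\mathbf A(\mathbf s'),\qquad s_i'\ge s_i\quad(i=1,\dots,n),$$

where $\mathbf A$ is an unknown measurable injection and $s_1,\dots,s_n$ are independent. Both $s_i$ and $s_i'$ lie in an open interval on which the distribution function of $s_i$ increases strictly and continuously from 0 to 1. We absorb these distribution functions into $\mathbf A$, so that $\mathbf s$ is uniform on $(0,1)^n$. The increments may depend on each other and on $\mathbf s$.

Let $\Pi$ be the law of $(\mathbf s,\mathbf s')$, and write $\Delta f=f(\mathbf s')-f(\mathbf s)$. A demixing map $\mathbf W$ gives $n$ outputs $\mathbf y=\mathbf W(\mathbf x)=\mathbf Q(\mathbf s)$.

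Call the increments *well-grounded* if, for every $\mathbf s$ and $i$, the support of $\Pi$ contains $(\mathbf s,\mathbf s+\tau\mathbf e_i)$ for arbitrarily small $\tau>0$. A positive conditional density of the increment on a fixed small cube $(0,\tau_0)^n$ is enough.

**Theorem 1.** *Let the increments be well-grounded and $\mathbf Q$ continuous. Suppose that $y_1,\dots,y_n$ are uncorrelated, with finite non-zero variances. Then $\Delta\mathbf y\ge0$ almost surely if and only if $y_j=\phi_j(s_{\pi(j)})$ for a permutation $\pi$ and non-decreasing functions $\phi_j$.*

The outputs are not assumed independent, and $\mathbf Q$ is not assumed invertible. The theorem suggests the cost function

$$J=\sum_{j=1}^n E\{(\Delta y_j)^-\},\qquad a^-=\max(0,-a). \tag{2}$$

This is the cost of [15, 21], applied to increments and without the square.

To use it with data we need a quantitative theorem. Let $G(f)=E|f-\tilde f|$, where $\tilde f$ is an independent copy of $f$. Call $\mathbf y\in[0,1]^n$ *$\varepsilon$-white* if

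$$\operatorname{Cov}(\mathbf y)\preceq\frac{1+\varepsilon}{12}\mathbf I,\qquad G(y_j)\ge\frac{1-\varepsilon}{3}\quad\text{for all } j.$$

Uncorrelated uniform outputs are 0-white. We measure the separation error by

$$\operatorname{err}(\mathbf y)=\min_\pi\frac1n\sum_j\operatorname{Var}(y_j-s_{\pi(j)}).$$

To *raise* source $i$ means to replace $s_i$ by $\max(s_i,\tilde s_i)$, with $\tilde s_i$ an independent uniform variable. We use two reference laws for pairs, both with $\mathbf s$ uniform:

- Under $\Pi_0$, one uniformly chosen source is raised.
- Under $\Pi_k$, $1\le k\le n$, each source is raised independently with probability $k/n$.

We write $\Pi\ge\kappa\Pi_k$ if this inequality holds on the set of pairs with $\mathbf s\ne\mathbf s'$. The other pairs have arbitrary non-negative increments, and the pairs carry no labels. The pairs of $\Pi_0$ play the role of the samples on the coordinate axes used in [21]. Under $\Pi_k$ such pairs have probability $e^{-\Omega(k)}$.

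Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

**Theorem 2.** *Let $\mathbf Q$ be measurable and $\mathbf y$ be $\varepsilon$-white.*

*(a) If $\Pi\ge\kappa\Pi_0$, then $\operatorname{err}(\mathbf y)\le C(\varepsilon+J/\kappa)$.*

*(b) If $\Pi\ge\kappa\Pi_k$ with $k\ge1$, then $\operatorname{err}(\mathbf y)\le C(\varepsilon+J/(\kappa k)+k^2/n)$.*

**Corollary 1.** *Let $\Pi\ge\kappa\Pi_0$, and let $\mathcal H$ be a class of sets of VC dimension $p\ge1$ in the observation space. With probability at least 0.99 over $N\ge2$ pairs, the following holds for every $\mathbf W$ whose level sets $\{W_j>\theta\}$ lie in $\mathcal H$. If its outputs are $\varepsilon$-white on the sample and have no negative sample increment, then*

$$\operatorname{err}(\mathbf y)\le C\Big(\varepsilon+n\sqrt{p/N}+\frac{np\log N}{\kappa N}\Big).$$

*If the true demixing map has its level sets in $\mathcal H$, it passes this test with $\varepsilon=Cn\sqrt{p/N}$.*

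Finding outputs that pass the test is a non-convex problem. Theorem 3 in Section 3 shows that, with a suitable dictionary, convex programming recovers the sources.

**Earlier work.** Nonlinear ICA is known to be identifiable, under variability conditions, when the sources are independent time series [6, 16] or are independent given an auxiliary variable [8]. Finite-sample results for the latter model are in [10, 12]. The bound of [12] controls mixed derivatives and needs an invertible estimate and bounded fourth derivatives. In a different model, [20] obtains stability through a modulus that depends on the model class.

Two works are closest to ours. Locatello et al. [11] identify a diffeomorphic mixing from pairs, when all pairs follow a resampling model and their law is matched exactly. Pierson et al. [14] model ageing by increasing latent variables, and obtain identifiability by requiring the mixing and its inverse to be monotone.

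Here the mixing need not be monotone or smooth, and all but a fraction $\kappa$ of the pairs are left unmodelled. The price is the sign of the increments, which cannot be dropped (Section 5).

## 2 The Classical Tools

We write $\langle f,g\rangle=\operatorname{Cov}(f,g)$ and $\|f\|^2=\operatorname{Var}f$, and identify functions that differ by a constant. Norms of vectors are written $|\cdot|$. Put $S=\sum_i s_i$, so that $\|S\|^2=n/12$.

**Harris' inequality** [5]. Two square-integrable, coordinatewise non-decreasing functions of independent variables have non-negative covariance.

**VC bounds** [1, 17]. Consider a suitably measurable class of VC dimension $p$, and $N$ samples. With probability at least 0.999, all empirical frequencies are within $O(\sqrt{p/N})$ of the probabilities, and every set containing no sample has probability $O(p\log N/N)$.

**The Hoeffding decomposition** [2]. A square-integrable Hilbert-valued function is an orthogonal sum $\Psi=\sum_I\Psi_I$. Here $\Psi_I$ depends only on $(s_i)_{i\in I}$ and has mean zero in each of these variables. Put $L_d(\Psi)=\sum_{|I|=d}E|\Psi_I|^2$.

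Let $\Delta_i$ denote the change caused by raising source $i$. Exchanging $s_i$ and $\tilde s_i$ gives

$$E\Delta_if=E\{f\,(2s_i-1)\}=2\langle f,s_i\rangle,\qquad \sum_iE|\Delta_i\Psi|^2=\sum_{d\ge1}d\,L_d(\Psi). \tag{3}$$

For $f$ with values in $[0,1]$, let $\Theta_f(\mathbf s)\in L^2[0,1]$ be the indicator of $[0,f(\mathbf s))$. Then $|\Theta_f(\mathbf s)-\Theta_f(\mathbf v)|^2=|f(\mathbf s)-f(\mathbf v)|$, so $\sum_{d\ge1}L_d(\Theta_f)=G(f)/2$. Define

$$\delta(f)=\sum_{d\ge2}L_d(\Theta_f),\qquad V_i(f)=E(\Delta_if)^-,\qquad V(f)=\sum_iV_i(f).$$

Since $|a|=a+2a^-$, the identities (3) give

$$E|\Delta_if|=2\langle f,s_i\rangle+2V_i(f), \tag{4}$$

$$\tfrac12G(f)+\delta(f)\le2\langle f,S\rangle+2V(f). \tag{5}$$

Inequality (5) explains the role of whitening. A monotone uniform output has covariance at least $1/12$ with $S$, and $n$ white outputs have total covariance at most $n/12$ with $S$. So every $\delta(y_j)$ must vanish.

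## 3 The Nonlinear Non-negative ICA Algorithm

Let $\mathbf z=\mathbf z(\mathbf x)\in\mathbb R^D$ be a known dictionary of features with $|\mathbf z|\le1$. Put $\omega=\eta/(10n)$. We say that the dictionary has *resolution $\eta$ and weight $B\ge1$* if the following holds. For each $i$ and $\theta\in(0,1)$ there are a non-decreasing $\psi_{i\theta}:(0,1)\to[0,1]$ and a vector $\mathbf b_{i\theta}$, measurable in $\theta$, such that

$$|\mathbf b_{i\theta}|\le B,\qquad \sup_{\mathbf s}|\mathbf b_{i\theta}^T\mathbf z-\psi_{i\theta}(s_i)|\le\omega,\qquad \int_0^1E|\psi_{i\theta}(s_i)-1\{s_i>\theta\}|\,d\theta\le\eta. \tag{6}$$

The vectors $\mathbf b_{i\theta}$ are unknown, and the dictionary may contain any other features. Examples are given in Section 5.

For the $m$th pair put $\mathbf z_m=\mathbf z(\mathbf x_m)$ and $\mathbf d_m=\mathbf z(\mathbf x_m')-\mathbf z_m$. Let $\hat{\boldsymbol\Sigma}$, $\|\cdot\|_N$ and $\hat G$ be the versions of $\boldsymbol\Sigma=\operatorname{Cov}(\mathbf z)$, $\|\cdot\|$ and $G$ computed from $\mathbf z_1,\dots,\mathbf z_N$.

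The vector of all thresholds $\Psi^*=(1\{s_i>\theta\})_{i,\theta}$ satisfies $|\Delta\Psi^*|^2=\Delta S$ on *every* pair, because the increments are non-negative. We therefore look for an embedding $\Psi=\mathbf M^{1/2}\mathbf z$ of large variance whose squared steps are bounded by the steps of a scalar $h=\mathbf c^T\mathbf z$ of small variance. This resembles maximum variance unfolding [18], except that the permitted step lengths are also learned.

With $\hat{\mathbf K}=\hat{\boldsymbol\Sigma}^{1/2}\mathbf M\hat{\boldsymbol\Sigma}^{1/2}$, the first program asks for $\mathbf c$ and $\mathbf M\succeq0$ such that

$$\begin{gathered}
\mathbf d_m^T\mathbf M\mathbf d_m\le\mathbf c^T\mathbf d_m+\eta\ \text{ for all } m,\qquad |\mathbf c|\le nB,\qquad\operatorname{tr}\mathbf M\le nB^2,\qquad\hat{\mathbf K}\preceq\mathbf I,\\
\|\mathbf c^T\mathbf z\|_N^2\le n(\tfrac1{12}+3\eta),\qquad\operatorname{tr}\hat{\mathbf K}\ge n(\tfrac16-3\eta),\qquad\|\hat{\mathbf K}\|_F^2\le n(\tfrac1{90}+3\eta).
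\end{gathered} \tag{7}$$

Each pair then proposes a candidate source $f_m=\mathbf d_m^T\mathbf M\mathbf z$. Most candidates may be wrong. The second program weights and corrects them. Over $\lambda_m\ge0$ with $\sum_m\lambda_m\le n$, and vectors $\mathbf w_m$, it maximizes

$$\frac16\sum_m\lambda_m-\Big\|\sum_m\mathbf w_m^T\mathbf z\Big\|_N^2 \tag{8}$$

subject to the following constraints, for all $m$ and all samples $l$:

$$\begin{gathered}
|\mathbf w_m|\le\lambda_mB,\qquad\|\mathbf w_m^T\mathbf z-\lambda_mf_m\|_N\le\lambda_mr,\\
-\lambda_m\omega\le\mathbf w_m^T\mathbf z_l\le\lambda_m(1+\omega),\qquad\mathbf w_m^T\mathbf d_l\ge-2\lambda_m\omega.
\end{gathered} \tag{9}$$

Both programs are convex. Table 1 gives the whole algorithm.

**Table 1.** The nonlinear non-negative ICA algorithm, with inputs $n$, $\eta$, $B$ and the data.

1. Set $r=\eta^{1/12}$ and $\rho=r^{1/4}$.
2. Find a solution of (7). If there is none, return zero outputs.
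3. Keep the candidates with $\hat G(f_m)\ge1/3-r$ and $\|f_m\|_N\le12^{-1/2}+r$.
4. Maximize (8) subject to (9), using the kept candidates.
5. For $\lambda_m>0$, give the function $g_m^0=\mathbf w_m^T\mathbf z/\lambda_m$ the weight $\lambda_m$. Call it *heavy* if the functions within $\|\cdot\|_N$-distance $3\rho$ of it have total weight at least $1/2$.
6. Greedily choose a maximal family of heavy functions at mutual distances greater than $11\rho$.
7. Clip the chosen functions to $[0,1]$. Return $n$ outputs, discarding any surplus or padding with zeros.

**Theorem 3.** *Let $\Pi\ge\kappa\Pi_0$, and let the dictionary have resolution $\eta$ and weight $B$. With a number of pairs and a running time polynomial in $n$, $D$, $B$, $1/\eta$ and $1/\kappa$, the algorithm returns outputs with $\operatorname{err}(\mathbf y)\le C\eta^{1/24}$, with probability at least 0.99.*

The bound is an average over the sources. Its exponent has not been optimized.

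## 4 Analysis of the Criterion and the Algorithm

### 4.1 The Proof of Identifiability

The "if" part of Theorem 1 is immediate. Conversely, let $\Delta\mathbf y\ge0$ almost surely. By continuity this inequality holds on the whole support of $\Pi$.

Restrict $Q_j$ to a segment $[a,b]$ parallel to an axis. The set $\{c\in[a,b]:Q_j(c)\ge Q_j(a)\}$ is closed. By well-groundedness, its largest element cannot be smaller than $b$. Hence each $Q_j$ is non-decreasing in every coordinate.

Let $I_j$ be the set of coordinates on which $Q_j$ depends. It is non-empty. For $i\in I_j$, continuity gives $E\Delta_iy_j>0$. By (3), the non-decreasing function $E\{y_j|s_i\}$ is then non-constant.

Two non-constant non-decreasing functions $\phi,\psi$ of $s_i$ have covariance

$$\iint_{a<b}(\phi(b)-\phi(a))(\psi(b)-\psi(a))\,da\,db>0.$$

So if $i\in I_j\cap I_l$ with $j\ne l$, Harris' inequality, applied conditionally on $s_i$, gives

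$$\langle y_j,y_l\rangle\ge\langle E\{y_j|s_i\},E\{y_l|s_i\}\rangle>0,$$

a contradiction. The $n$ non-empty sets $I_j$ are therefore disjoint, and each is a singleton. ∎

### 4.2 The Proof of Stability

We first show that small $\delta(f)$ forces $f$ to depend essentially on one source. For Boolean functions this is the theorem of Friedgut, Kalai and Naor [3], extended to general product spaces in [9]. We prove the real-valued version that we need.

**Lemma 1.** *Let $0\le f\le1$, $\|f\|^2\le(1+\varepsilon)/12$ and $G(f)\ge(1-\varepsilon)/3$, with $\varepsilon\le1/4$. Then there is an index $i$ such that*

$$\|f-s_i\|^2\le\varepsilon/4+96\,\delta(f)+2V_i(f).$$

*Proof.* Let $\alpha(I)$ be the mean absolute change of $f$ when the coordinates in $I$ are resampled. It is subadditive over disjoint sets, and equals $G(f)\ge1/4$ for the full set. We claim that

$$\alpha(I)\,\alpha(I^c)\le12\,\delta(f). \tag{10}$$

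Split $\mathbf s=(a,b)$ according to $I$ and $I^c$, and take independent copies $a',a'',b',b''$. Put

$$Z(a,a';b,b')=|\Theta_f(a,b)-\Theta_f(a',b)-\Theta_f(a,b')+\Theta_f(a',b')|^2.$$

Only Hoeffding components that meet both $I$ and $I^c$ contribute. For these the four terms are orthogonal, so $EZ\le4\delta(f)$.

The element of $L^2[0,1]$ inside the norm is integer-valued, so its $L^1$ norm is at most $Z$. Integrating it against $\chi'$, for a 1-Lipschitz function $\chi$, gives

$$|\chi(f(a,b))-\chi(f(a',b))-\chi(f(a,b'))+\chi(f(a',b'))|\le Z(a,a';b,b'). \tag{11}$$

Taking for $\chi$ the distance to the set $\{f(a',b),f(a,b')\}$, we obtain

$$\min\{|f(a,b)-f(a',b)|,\ |f(a,b)-f(a,b')|\}\le Z(a,a';b,b').$$

Now let $X=|f(a,b'')-f(a',b'')|$ and $Y=|f(a'',b)-f(a'',b')|$. They are independent, lie in $[0,1]$, and have means $\alpha(I)$ and $\alpha(I^c)$. Using (11) twice more, with $\chi$ the identity, gives

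$$XY\le\min(X,Y)\le Z(a,a';b,b')+Z(a,a';b,b'')+Z(a,a'';b,b').$$

Taking expectations proves (10).

The larger of $\alpha(I),\alpha(I^c)$ is at least $1/8$, so the smaller is at most $96\delta(f)$. Let $i$ be the first index with $\alpha(\{1,\dots,i\})\ge\alpha(\{i+1,\dots,n\})$. Then $\alpha(\{1,\dots,i-1\})$ and $\alpha(\{i+1,\dots,n\})$ are both at most $96\delta(f)$. Subadditivity gives

$$2E|\Delta_if|=\alpha(\{i\})\ge G(f)-192\,\delta(f).$$

By (4), $\langle f,s_i\rangle\ge G(f)/4-48\delta(f)-V_i(f)$. Expanding $\|f-s_i\|^2$ finishes the proof. ∎

*Proof of Theorem 2.* Since $\operatorname{err}\le1$, we may assume $\varepsilon\le1/4$, and in (b) also $k^2/n\le1/4$. Let $i(j)$ be the index that Lemma 1 gives for $y_j$, and put $e_j=\|y_j-s_{i(j)}\|^2$.

It suffices to bound $\frac1n\sum_je_j$. Indeed, two outputs with $e_j,e_l\le1/400$ cannot share an index, since then

$$\|y_j+y_l\|\ge2(12^{-1/2}-0.05)>\sqrt{2(1+\varepsilon)/12}.$$

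At most $400\sum_je_j$ outputs have $e_j>1/400$. We assign them to the unused sources, at a cost of at most 1 each.

*A. The case $\Pi\ge\kappa\Pi_0$.* Here $\sum_jV(y_j)\le nJ/\kappa$. Whiteness gives $\langle\sum_jy_j,S\rangle\le n\sqrt{1+\varepsilon}/12$. Summing (5) over the outputs yields

$$\sum_j\delta(y_j)\le n\varepsilon/4+2nJ/\kappa.$$

Lemma 1 now proves (a).

*B. The case $\Pi\ge\kappa\Pi_k$.* Put $t=k/n\le1/4$, and write $E_k$ for expectation under $\Pi_k$. Under this law the pairs $(s_i,s_i')$ are independent, and $s_i'$ has density $q(v)=1-t+2tv$.

Given $s_i'=v$, the variable $s_i$ has an atom of mass $(1-t+tv)/q(v)\ge1/(1+t)$ at $v$, and density $t/q(v)$ on $(0,v)$. Hence, for any square-integrable $\phi$,

$$E_k\operatorname{Var}(\phi(s_i)\,|\,s_i')\ge\frac t{1+t}\iint_{u<v}(\phi(u)-\phi(v))^2\,du\,dv=\frac t{1+t}\|\phi\|^2.$$

Thus conditioning on $s_i'$ multiplies variances by at most $1/(1+t)$. Conditioning on $\mathbf s'$ is the tensor product of these operators (cf. [19]). It keeps the Hoeffding components orthogonal, and multiplies squared norms at level $d$ by at most $(1+t)^{-d}$. Therefore

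$$\begin{aligned}
E_k|\Delta f|=E_k|\Delta\Theta_f|^2&\ge E_k\big|\Theta_f(\mathbf s)-E_k\{\Theta_f(\mathbf s)|\mathbf s'\}\big|^2\\
&\ge\sum_{d\ge1}\big(1-(1+t)^{-d}\big)L_d(\Theta_f)\ge\frac{t}{2(1+t)}\big(G(f)+\delta(f)\big).
\end{aligned} \tag{12}$$

The density $\prod_iq(s_i)$ has variance $(1+t^2/3)^n-1\le(nt^2/3)e^{nt^2/3}$ under the uniform law. By the Cauchy–Schwarz inequality,

$$\sum_jE_k|\Delta y_j|\le\Big\langle\sum_jy_j,\prod_iq(s_i)\Big\rangle+\frac{2J}\kappa\le\frac k6\sqrt{1+\varepsilon}\;e^{k^2/(6n)}+\frac{2J}\kappa. \tag{13}$$

Since $t\le k^2/n$, comparing (12) and (13) gives

$$\frac1n\sum_j\delta(y_j)=O\big(\varepsilon+J/(\kappa k)+k^2/n\big).$$

It remains to bound $V_i(f)$. Let $\gamma$ be the mean absolute change of $f$ when $s_i$ stays fixed and each other source is raised with probability $t$. Then $(1-t)\gamma\le E_k|\Delta f|$.

On the event that source $i$ is raised, raise it first and the others afterwards. The raised value of $s_i$ has density at most 2, so the second stage changes $f$ by at most $2\gamma$ in mean absolute value. Consequently

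$$V_i(f)\le t^{-1}E_k(\Delta f)^-+4E_k|\Delta f|.$$

With (13), this gives $\frac1n\sum_jV_{i(j)}(y_j)=O(J/(\kappa k)+t)$. Lemma 1 now proves (b). ∎

*Proof of Corollary 1.* We have

$$Ey_j=\int P(y_j>\theta)\,d\theta,\qquad Ey_jy_l=\iint P(y_j>\theta,\ y_l>\theta')\,d\theta\,d\theta',$$

$$G(y_j)=2\int P(y_j>\theta)P(y_j\le\theta)\,d\theta,\qquad E(\Delta y_j)^-=\int P(y_j>\theta\ge y_j')\,d\theta.$$

All the events belong to classes of VC dimension $O(p)$. So all covariances and all $G(y_j)$ are estimated within $O(\sqrt{p/N})$, and $\varepsilon$ changes by $O(n\sqrt{p/N})$ between sample and population. The events in the last integral contain no sample, so $J=O(np\log N/N)$. Apply Theorem 2(a). ∎

### 4.3 The Proof of Correctness of the Algorithm

We may assume that $\eta$ is smaller than a suitable absolute constant. Put $\xi=(\eta/(nB))^{10}$. For polynomially large $N$, the following hold with probability at least 0.99:

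- (E1) $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|_{\rm op}\le\xi$, and $|\hat G(\mathbf w^T\mathbf z)-G(\mathbf w^T\mathbf z)|\le\xi$ for all unit vectors $\mathbf w$.
- (E2) Every set of pairs that is defined by a quadratic inequality in $(\mathbf z(\mathbf x),\mathbf z(\mathbf x'))$ and has $\Pi$-probability above $\kappa\xi$ contains a sample.

Both follow from the VC bounds, applied to half-spaces and to quadrics.

All coefficient vectors in the algorithm have length $O(nB^2)$. By (E1), every sample variance, standard deviation and value of $\hat G$ that it uses is within $\omega$ of the population value. Likewise, $\mathbf M^{1/2}(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf M^{1/2}$ has trace norm at most $\omega$.

Given $(\mathbf c,\mathbf M)$, put $h=\mathbf c^T\mathbf z$, $\Psi=\mathbf M^{1/2}(\mathbf z-E\mathbf z)$ and $K(\mathbf s,\mathbf v)=\Psi(\mathbf s)^T\Psi(\mathbf v)$. As an integral operator, $K$ has the same non-zero eigenvalues as $\mathbf M^{1/2}\boldsymbol\Sigma\mathbf M^{1/2}$. Its spectrum is thus the population version of that of $\hat{\mathbf K}$.

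The centred vector $\Psi^*$ gives in the same way a kernel $K^*(\mathbf s,\mathbf v)=\sum_iK_0(s_i,v_i)$. Here $|K_0|\le1$, and $K_0$ has mean zero in each argument. Moreover,

$$\operatorname{tr}K^*=n\int\theta(1-\theta)\,d\theta=\frac n6,\qquad\|K^*\|_F^2=n\iint(\min(\theta,\theta')-\theta\theta')^2\,d\theta\,d\theta'=\frac n{90}.$$

*A. Program (7) is feasible.* Take

$$\mathbf b_i=\int\mathbf b_{i\theta}\,d\theta,\qquad\mathbf c=\sum_i\mathbf b_i,\qquad\mathbf M=\sum_i\int\mathbf b_{i\theta}\mathbf b_{i\theta}^T\,d\theta.$$

The bounds on $|\mathbf c|$ and $\operatorname{tr}\mathbf M$ are clear. Since $0\le\Delta\psi_{i\theta}\le1$, we have $(\Delta\psi_{i\theta})^2\le\Delta\psi_{i\theta}$ on every pair. The first constraint therefore holds, with a loss of at most $10n\omega=\eta$.

For the other constraints, first replace $\mathbf b_{i\theta}^T\mathbf z$ by $\psi_{i\theta}(s_i)$. Different sources then give orthogonal blocks of $K$, each of trace at most $1/4$. For variables in $[0,1]$ we have $|\langle X,Y\rangle|\le1/4$ and

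$$|\langle X,Y\rangle-\langle X',Y'\rangle|\le E|X-X'|+E|Y-Y'|.$$

By (6), the quantities $\|h\|^2$, $\operatorname{tr}K$ and $\|K\|_F^2$ are thus within $2\eta n$ of $n/12$, $n/6$ and $n/90$. Undoing the replacement changes $h$ by at most $\eta/10$ in norm, and $K$ by at most $\eta/5$ in trace norm. These changes and the sampling errors fit in the remaining margins.

*B. Every solution of (7) has $K$ close to $K^*$.* Put $\sigma_i=\Delta_ih-|\Delta_i\Psi|^2$, so that $|\sigma_i|\le6nB^2$. By (E2), the set where $\Delta h-|\Delta\Psi|^2<-\eta$ has $\Pi_0$-probability at most $\xi$. Hence $\sum_iE\sigma_i^-=O(\eta n)$.

From (3) and $\operatorname{tr}K=\sum_{d\ge1}L_d(\Psi)$ we get the identity

$$\sum_iE\sigma_i+\sum_{d\ge2}(d-1)L_d(\Psi)+\|h-S\|^2=\|h\|^2+\frac n{12}-\operatorname{tr}K.$$

By (7), the right side is at most $C\eta n$. It follows that

$$\sum_iE|\sigma_i|+\sum_{d\ge2}d\,L_d(\Psi)+\|h-S\|^2=O(\eta n). \tag{14}$$

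Let $\Psi_i$ and $h_i$ be the first-level components of $\Psi$ and $h$, and put $\Phi=\Psi-\sum_i\Psi_i$. Condition on $s_i=a$ and $\tilde s_i=b>a$. Since $E\{\Phi|s_i\}=0$,

$$E\{\sigma_i|a,b\}=h_i(b)-h_i(a)-|\Psi_i(b)-\Psi_i(a)|^2-E\{|\Delta_i\Phi|^2\,|\,a,b\}.$$

By (3) and (14), $\sum_iE|\Delta_i\Phi|^2=O(\eta n)$. Also $\sum_i\|h_i-s_i\|\le\sqrt n\,\|h-S\|=O(\sqrt\eta\,n)$. Thus, for independent uniform $a$ and $b$,

$$\sum_iE\Big|\,|\Psi_i(b)-\Psi_i(a)|^2-|b-a|\,\Big|=O(\sqrt\eta\,n). \tag{15}$$

Because $K_0$ has mean zero in each argument,

$$\operatorname{tr}(KK^*)=\sum_iE\{\Psi_i(a)^T\Psi_i(b)K_0(a,b)\}=-\frac12\sum_iE\{|\Psi_i(b)-\Psi_i(a)|^2K_0(a,b)\}.$$

The same formula, with $|b-a|$ in place of the squared distance, gives $\|K^*\|_F^2$. So (15) yields $\operatorname{tr}(KK^*)\ge n/90-O(\sqrt\eta\,n)$. The last constraint of (7) now gives

$$\|K-K^*\|_F^2=O(\sqrt\eta\,n). \tag{16}$$

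*C. Most sources are close to a candidate.* Consider the function-valued map $\Gamma(\mathbf s)=K(\mathbf s,\cdot)-K^*(\mathbf s,\cdot)$. We have $L_1(\Gamma)\le\|K-K^*\|_F^2$.

The term $K^*(\mathbf s,\cdot)$ has no components above level 1. The term $K(\mathbf s,\cdot)$ is the image of $\Psi(\mathbf s)$ under a linear map of squared norm $\|K\|_{\rm op}\le2$. So $L_d(\Gamma)\le2L_d(\Psi)$ for $d\ge2$. With $\gamma_i=E\|\Delta_i\Gamma\|^2$, equations (3), (14) and (16) give

$$\sum_i\gamma_i=O(\sqrt\eta\,n).$$

The candidate proposed by a pair is $K(\mathbf s',\cdot)-K(\mathbf s,\cdot)$. Let $\beta=\eta^{1/8}$. Raising source $i$ moves it from some $a\le\beta$ to some $b\ge1-\beta$ with probability $\beta^2$. For such a pair, the change in $K^*$ is the function $\mathbf v\mapsto\int_a^b1\{v_i>\theta\}\,d\theta$, which is within $2\beta$ of the $i$th source.

By Markov's inequality, at least half of these pairs have $\|\Delta_i\Gamma\|^2\le2\gamma_i/\beta^2$. So the pairs whose candidate is within $2\beta+\sqrt{2\gamma_i}/\beta$ of $s_i$ have $\Pi$-probability at least $\kappa\beta^2/(2n)>\kappa\xi$.

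This set is defined by a quadratic inequality in the feature increment. Since (E2) covers all such sets, it contains a sample even though $\mathbf M$ depends on the data. Hence

$$\sum_i\min_m\|f_m-s_i\|^2=O(\eta^{1/4}n)=O(r^3n).$$

All but $O(rn)$ sources therefore have a candidate within distance $r/2$. These candidates are distinct. They survive step 3, because $|G(f)-G(g)|\le\sqrt2\,\|f-g\|$.

*D. The weights concentrate near the sources.* For each source $i$ just found, give its candidate $\lambda_m=1$ and $\mathbf w_m=\mathbf b_i$. Set all other variables to zero. This satisfies (9), because $\|\mathbf b_i^T\mathbf z-s_i\|\le\omega+\sqrt\eta\le r/4$. The variance calculation of part A shows that (8) then has value at least $n/12-O(rn)$.

Now take the maximizer, and let $g_m$ be $g_m^0$ clipped to $[0,1]$. By (9) and (E2),

$$\|g_m-g_m^0\|\le\omega+B\sqrt{2\xi}\le2\omega,\qquad V(g_m)\le n(2\omega+\xi)\le\eta.$$

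Also $\|g_m-f_m\|\le2r$, so Lemma 1 applies to $g_m$ with $\varepsilon=O(r)$. Put $\Lambda=\sum_m\lambda_m$ and $H=\sum_m\lambda_mg_m$. Clipping changes this sum by at most $\eta/5$ in norm, so the bound on the optimal value gives

$$\|H\|^2+n/12\le\Lambda/6+O(rn). \tag{17}$$

Summing (5) with the weights $\lambda_m$, and using (17), we obtain

$$\sum_m\lambda_m\delta(g_m)+\|H-S\|^2\le\|H\|^2+\frac n{12}-\frac\Lambda6+O(rn)\le Crn. \tag{18}$$

Let $i(m)$ be the index from Lemma 1, and put $e_m=\|g_m-s_{i(m)}\|^2$. Then

$$\sum_m\lambda_me_m=O(rn),\qquad\sum_m\lambda_m\sqrt{e_m}=O(\sqrt r\,n). \tag{19}$$

We next show that the weight is spread evenly over the sources. By (4), $\langle g_m,s_i\rangle\ge-V_i(g_m)$. Hence

$$\sum_{i\ne i(m)}|\langle g_m,s_i\rangle|\le\langle g_m,S\rangle-\tfrac1{12}+\sqrt{e_m}+2\eta.$$

By (17), $\langle H,S\rangle\le\frac12(\|H\|^2+n/12)\le\Lambda/12+O(rn)$. Together with (19), this shows that the weighted sum of the left sides is $O(\sqrt r\,n)$.

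Put $\Lambda_i=\sum_{m:\,i(m)=i}\lambda_m$. Using (19) once more, we get $\sum_i|\Lambda_i/12-\langle H,s_i\rangle|=O(\sqrt r\,n)$. By (18) and Bessel's inequality, $\sum_i|\langle H,s_i\rangle-1/12|=O(\sqrt r\,n)$. Thus

$$\sum_i|\Lambda_i-1|=O(\sqrt r\,n). \tag{20}$$

*E. The selection succeeds.* Call $m$ *good* if $e_m\le\rho^2=\sqrt r$. By (19), the other indices have total weight $O(\sqrt r\,n)$. By (20), all but $O(\sqrt r\,n)$ sources receive weight at least $1/2$ from good indices.

The sample distances between the $g_m^0$ differ from the true distances between the $g_m$ by at most $5\omega\le\rho$. So the good functions of each such source are heavy. By maximality, the source is within $13\rho$ of a chosen function. Distinct sources are at distance $6^{-1/2}$, so they correspond to distinct chosen functions.

Finally we count the chosen functions. One whose $3\rho$-ball contains a good function is within $5\rho$ of a source. By the separation rule, each source has at most one of these. The remaining chosen functions have disjoint balls, each holding weight at least $1/2$ of indices that are not good. So at most $n+O(\sqrt r\,n)$ functions are chosen, and step 7 loses $O(\sqrt r\,n)$ sources. Therefore

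$$\operatorname{err}(\mathbf y)=O(\rho^2+\sqrt r)=O(\eta^{1/24}).$$

### 4.4 Complexity of the Computation

Events (E1) and (E2) need

$$N=O\big(D\xi^{-2}+D^2(\kappa\xi)^{-1}\log(D/(\kappa\xi))\big)$$

pairs. Program (7) has $O(D^2)$ variables and $O(N)$ constraints. Program (8)–(9) has $O(ND)$ variables and $O(N^2)$ constraints. Both have explicitly bounded domains, so the ellipsoid method solves them to any inverse-polynomial accuracy in polynomial time [4].

Such accuracy is enough. Weights below $\eta/(NB)$ can be dropped before the division in step 5, and the remaining numerical errors are absorbed by the $O(\cdot)$ terms above. The other steps are elementary. This completes the proof of Theorem 3. ∎

## 5 Examples

**General mixings.** Suppose that $\mathbf A^{-1}$ extends continuously to a compact set in Euclidean space containing the observations. Take for $\psi_{i\theta}$ continuous ramps placed on a finite grid of thresholds. By the Weierstrass theorem, rescaled monomials of sufficiently high degree satisfy (6). So, when $\Pi\ge\kappa\Pi_0$, the algorithm separates every such mixture to any prescribed accuracy, at a cost that depends on the dictionary needed.

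**Polynomial demixing maps.** Suppose that the sources before normalization, $v_i\in(0,1)$, have distribution functions $F_i$ with positive densities at most $\mu$. Let $\mathbf x\in[-1,1]^{n'}$. Suppose that each $v_i$ is a polynomial in $\mathbf x$ of degree at most $\ell$, whose coefficients have absolute sum at most $R$.

Let $U$ be a binomial variable with parameters $\nu$ and $v_i$, and take

$$\psi_{i\theta}=P\big(F_i(U/\nu)>\theta\,\big|\,v_i\big).$$

This Bernstein polynomial has degree at most $\nu$ in $v_i$, is non-decreasing, and lies in $[0,1]$. The integral in (6) is at most $E|F_i(U/\nu)-F_i(v_i)|\le\mu/(2\sqrt\nu)$.

The monomials of degree at most $\ell\nu$, divided by $\sqrt D$, therefore form a dictionary with

$$\eta=\frac\mu{2\sqrt\nu},\qquad D\le(n'+1)^{\ell\nu},\qquad B=\sqrt D\,(1+2R)^\nu.$$

The degree needed does not grow with $n$, because the error bound of Theorem 3 does not. For fixed $\ell$, $\mu$ and accuracy, the time and sample size are polynomial in $n$, $n'$, $R$ and $1/\kappa$. The degree of this polynomial grows as the accuracy is tightened.

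**The sign of the increments is needed.** With probability $1/2$, draw $(\mathbf s,\mathbf s')$ from $\Pi_0$. Otherwise draw $(\mathbf T(\mathbf s),\mathbf T(\mathbf s'))$ from $\Pi_0$, with $\mathbf T$ as in (1). Both $\mathbf s$ and $\mathbf T(\mathbf s)$ are then vectors of independent uniform sources whose pair law dominates $\frac12\Pi_0$. They explain the same data, although $\operatorname{err}(\mathbf T(\mathbf s))=(n-1)/(6n)$.

**Both terms in Theorem 2(a) have the right order.** The outputs $y_j=s_j+as_j(1-s_j)$, with $0<a\le1$, have $J=0$, $\varepsilon=a^2/15$ and $\operatorname{err}=\varepsilon/12$.

Next, let a pair follow $\Pi_0$ with probability $\kappa$ and stay fixed otherwise. Replace $s_j$ by $1-s_j$ for a fraction $a$ of the indices. The resulting outputs have $\varepsilon=0$, $J=\kappa a/6$ and $\operatorname{err}\ge a/6=J/\kappa$.

**The range of Theorem 2(b) is nearly optimal.** Let $\Pi=\Pi_k$, so that $\sum_is_i'$ has mean $n/2+k/6$. Let $\mathcal E$ be the part of the cube where the coordinates sum to more than $n/2+k/12$. By Hoeffding's inequality, both $P(\mathbf s\in\mathcal E)$ and $P(\mathbf s'\notin\mathcal E)$ are at most $\zeta=e^{-k^2/(72n)}$.

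Put $\mathbf Q=(1,\dots,1)$ on $\mathcal E$ and $\mathbf Q=\mathbf T$ elsewhere. The outputs are $O(n\zeta)$-white, and $J\le n\zeta$. If $k/\sqrt{n\log n}\to\infty$, both quantities decay faster than every power of $1/n$, while $\operatorname{err}(\mathbf y)\to1/6$. Under these reference laws, whitening and the sign test therefore certify separation when $k=o(\sqrt n)$, and cease to do so beyond the order $\sqrt{n\log n}$.
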